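\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}
\newtheorem{observation}{\it Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Zero-Delay Tracking over Feedback Channels with First-Order ARMA Gaussian Noises: Conditions for a Kalman Filter to Be Optimal among All Codes}
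\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-delay transmission of a scalar Gauss--Markov source over a power-constrained Gaussian channel with first-order autoregressive moving-average (ARMA) noise and noiseless feedback. We build a code from a second-order Kalman filter and prove that it is optimal among all causal codes, linear or not, whenever the poles of the filter are real and satisfy an explicit ordering condition. For a source with pole $a$ and a first-order moving-average noise with coefficient $g$, this gives the minimum distortion in closed form along the whole power--distortion curve if $|a|\ge 4|g|$. If $|a|>1$, it does so on an interval of powers that begins where the feedback capacity equals $\log|a|$. For the same noise and all sufficiently high powers, the code is optimal if $|a|>|g|$, and a nonlinear code is strictly better if $|a|<|g|$. The closed form lies strictly above the bound implied by the feedback capacity. The main converse assigns a separate price to source information of each age.
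\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} increases the capacity of a Gaussian channel with colored noise \cite{cover}, and the codes that realize the increase are Kalman filters. In \cite{elia}, Elia related such codes to the stabilization of unstable plants. In \cite{yang}, Yang {\em et al.} used inputs that depend on the receiver's error in estimating the channel state. In \cite{kim06,kim10}, Kim obtained the feedback capacity in closed form for first-order moving-average (MA) and autoregressive moving-average (ARMA) noises. In \cite{skh}, Sabag {\em et al.} expressed it as a convex program for state-space noises. In \cite{fz}, Fang and Zhu obtained explicit lower bounds for ARMA noises of any order by designing the plant to be estimated by a variant of the Kalman filter. After Derpich and {\O}stergaard \cite{derpich} found a gap in \cite{kim10}, Fay and Sabag \cite{fay} and Su and Han \cite{suhan} proved that a suitable finite-dimensional plant attains the capacity for every nonwhite ARMA noise.

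The construction in \cite{fz}, which is our starting point, relies on the plant having no process noise, so that the whole message is available at time zero. A physical plant is driven by noise, and one wants to know how accurately it can be tracked or regulated through the channel. For a scalar plant and white channel noise, a linear code is optimal because it meets the bound obtained by equating the causal rate-distortion function with the capacity \cite{bansal,tsm}. The source and the channel are then matched in the sense of \cite{gastpar}. In \cite{middleton}, Middleton {\em et al.} showed that, for a plant with one unstable pole and a first-order MA noise, the feedback capacity decides whether stabilization is possible. In \cite{johannesson}, Johannesson {\em et al.} optimized linear encoders and decoders under a delay constraint. In \cite{han}, Han {\em et al.} studied when linear codes give finite distortion over vector channels with white noise. We know of no earlier determination of the minimum distortion, over all causal codes, for a noisy plant and a feedback channel with colored Gaussian noise.

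In this paper we determine this minimum for a range of scalar plants and first-order noises. With unit noise variances, a plant pole $a\ge0$, and the MA noise $\bw_k-g\bw_{k-1}$, $0<g<1$, our code has power and distortion
\begin{align}\label{closed}
P(N)=(N-1)\left[1-\frac{2g(a+b)}{N+ab}+\frac{g^2}{N}\right],\qquad
D(N)=\frac{1}{N-a^2}\left[1+\frac{b^2(N-1)}{N-a^2b^2}\right],
\end{align}
where $N>\max\{1,a^2\}$ is a parameter and $b=g/N$. Other signs of $a$ and $g$ reduce to this case. We prove the following.
\begin{itemize}
\item For first-order ARMA noises, the code is optimal among all causal codes when its poles are real and ordered as in \eqref{real} (Theorem~\ref{main}). For MA noises, this covers every $N$ if $a\ge4g$ (Corollary~\ref{cma}). For $a>1$ and an open set of ARMA noises that contains all the MA ones, it covers an interval of powers above the stabilization threshold (Corollary~\ref{carma}).
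\item For MA noises and all sufficiently large $N$, the code is optimal if $a>g$ (Theorem~\ref{high}) and is not optimal if $a<g$ (Theorem~\ref{flash}).
\end{itemize}

The classical converse cannot give these results, since \eqref{closed} lies strictly above the capacity bound. The benefit of feedback comes from correlating the input with past channel noise, and the part of the input that carries the newest source sample cannot be so correlated. We therefore use one information inequality for each age of the source samples, and we obtain the weights of these inequalities from the Chandrasekhar recursions \cite{ksh} of the Kalman filter. The bound on the estimation error of the noise state that enters this argument is of the kind used in \cite{skh}. A related phenomenon, the optimality of uncoded transmission in a parameter region, was found by Lapidoth and Tinguely \cite{lt} for correlated sources on a multiple-access channel. Our nonlinear code adapts flash signaling \cite{verdu}.

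Section~II states the problem and the facts that we use. Section~III contains the results and their proofs, and Section~IV concludes.

\section{Preliminaries}

Random variables are written in boldface, $\by^k=(\by_1,\ldots,\by_k)$, and logarithms are natural. We write $|\xi|_V^2=\xi^\T V\xi$, denote unit vectors by $e_i$, and let $\mmse(\bx|\G)=\E(\bx-\E[\bx|\G])^2$.

\subsection{Zero-Delay Tracking and Feedback Capacity}

Let all $\bd_k$ and $\bw_k$, $k\ge1$, be independent standard Gaussian variables. The plant and the channel are
\begin{align*}
\bx_k=a\bx_{k-1}+\bd_k,\qquad \by_k=\bu_k+\bv_k,\qquad \bv_k=f\bv_{k-1}+\bw_k-g\bw_{k-1},
\end{align*}
with zero initial conditions, $|f|,|g|<1$, and $f\ne g$. Other variances are obtained by scaling. Multiplying the source by $(-1)^k$ changes the sign of $a$, and doing so to the channel signals changes the signs of $f$ and $g$. We may thus assume throughout that
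\begin{align*}
a\ge0,\qquad \kappa=g-f>0.
\end{align*}

A \emph{code} consists of arbitrary measurable maps $\bu_k=\bu_k(\bx^k,\by^{k-1})$ and $\widehat\bx_k=\widehat\bx_k(\by^k)$. Its power and distortion are the upper limits of $\frac1n\sum_{k\le n}\E\bu_k^2$ and $\frac1n\sum_{k\le n}\E(\bx_k-\widehat\bx_k)^2$. Let $D_{\min}(\overline P)$ be the infimum of the distortion over codes of power at most $\overline P$. Our lower bounds also hold for randomized codes, since the random seed can be included in every conditioning.

This is also a control problem. Add to $\bx_{k+1}$ a control input that depends on $\by^k$. Both terminals can subtract its accumulated effect, and the best input cancels $a\E[\bx_k|\by^k]$. The minimum average variance of the controlled plant is therefore $1+a^2D_{\min}(\overline P)$.

The feedback capacity is $C_{\rm f}=\log\lambda$, where $\lambda>1$ solves
\begin{align}\label{cap}
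\overline P=(\lambda^2-1)\left(\frac{\lambda-g}{\lambda-f}\right)^2;
\end{align}
see \cite{kim10,fz,suhan}. When $\lambda>a$, the rate-distortion argument \cite{tsm} gives
\begin{align}\label{sep}
D_{\min}(\overline P)\ge\frac1{e^{2C_{\rm f}}-a^2}.
\end{align}
We use \eqref{cap} and \eqref{sep} only for comparison.

Put $\bs_k=\bv_k-\bw_k$ and $\bt_k=\bu_k+\bs_k$, so that
\begin{align*}
\by_k=\bt_k+\bw_k,\qquad \bs_{k+1}=f\bs_k-\kappa\bw_k.
\end{align*}
Here $\bs_k$ is a function of $(\bd^{k-1},\by^{k-1})$, and $\bt_k$ is a function of $(\bd^k,\by^{k-1})$. For a $\sigma$-field with $\sigma(\by^{k-1})\subset\G\subset\sigma(\bd^k,\by^{k-1})$, let
\begin{align*}
i_k(\G)=2I(\bd^k;\by_k|\G)=2h(\by_k|\G)-\log(2\pi e).
\end{align*}
Then
\begin{align}
1+\mmse(\bt_k|\G)&\ge e^{i_k(\G)},\label{maxent}\\
1-\mmse(\bw_k|\G,\by_k)&\ge e^{-i_k(\G)}.\label{stam}
\end{align}
The first is the Gaussian maximum entropy bound. The left side of the second is the average Fisher information of $\by_k$ given $\G$, so it follows from Stam's inequality \cite{stam} and Jensen's inequality.

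We also use the following form of the Gaussian logarithmic Sobolev inequality \cite{bgl}. If a probability law and a Gaussian law of variance $\sigma^2$ are both convolved with $\mathcal N(0,\alpha^2)$, then the relative entropy of the first with respect to the second is multiplied by at most $\sigma^2/(\sigma^2+\alpha^2)$.

\subsection{Kalman Filter}

Let $\bxi_k=(\bx_k,\bs_k)^\T$, $\bxi'_k=(\bx_k,\bs_{k+1})^\T$, $A=\diag(a,1)$, and $B=\diag(1,f)$. Then
\begin{align*}
\bxi'_k=B\bxi_k-\kappa e_2\bw_k,\qquad \bxi_{k+1}=A\bxi'_k+e_1\bd_{k+1}.
\end{align*}
Suppose that $C\bxi_k+\bw_k$ is observed, where
\begin{align*}
C=[\alpha~~\beta],\qquad \alpha>0,\qquad b=f+\kappa\beta\in(-1,1).
\end{align*}
One step of the Kalman filter maps the error covariance $X$ to $\Ric(X)=AX'A+e_1e_1^\T$, where
\begin{align}\label{ric}
N_X=1+CXC^\T,\qquad N_XK_X=BXC^\T-\kappa e_2,\qquad X'=BXB+\kappa^2e_2e_2^\T-N_XK_XK_X^\T.
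\end{align}
The closed-loop matrix is
\begin{align*}
F_X=A(B-K_XC)=\widehat A\left(I-\frac{XC^\T C}{N_X}\right),\qquad \widehat A=\begin{bmatrix}a&0\\ \kappa\alpha&b\end{bmatrix},
\end{align*}
and $\det F_X=ab/N_X$. For $\Delta=X-Y$, we have the standard identities \cite{ksh}
\begin{align}\label{diff}
F_Y=F_X\left(I+\frac{\Delta C^\T C}{N_Y}\right),\qquad
\Ric(X)-\Ric(Y)=F_X\left(\Delta+\frac{\Delta C^\T C\Delta}{N_Y}\right)F_X^\T.
\end{align}

The map $\Ric$ is the usual Riccati map of the controllable and detectable triple $(\widehat A,e_1,C)$, whose transfer function is $\alpha(z-f)/[(z-a)(z-b)]$. Hence its iterates from zero increase to the stabilizing fixed point $\Sigma\succ0$ \cite{ksh}. We write $N$, $K=(\gamma,\delta)^\T$, $\Sigma'$, and $F$ for the quantities at $X=\Sigma$, and call the eigenvalues $p,q$ of $F$ the \emph{poles}. With $\langle r\rangle=(1-rz)(1-r/z)$, the stable spectral factorization
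\begin{align}\label{spec}
\langle a\rangle\langle b\rangle+\alpha^2\langle f\rangle=N\langle p\rangle\langle q\rangle
\end{align}
determines $N$, $p$, and $q$. Moreover,
\begin{align}\label{char}
\frac{(z-p)(z-q)}{(z-a)(z-f)}=1+\frac{a\alpha\gamma}{z-a}+\frac{\beta\delta}{z-f},\qquad CAK=a+f-p-q.
\end{align}

\section{Minimum Distortion for First-Order Gaussian Noises}

We first describe the code. We then prove the converse for real poles, and finally treat high powers.

\subsection{A Matched Kalman Code}

The \emph{Kalman code} with parameters $\alpha,\beta$ is
\begin{align}\label{code}
\left\{\begin{array}{rcl}
\bu_k&=&\alpha(\bx_k-\overline\bx_k)+(\beta-1)(\bs_k-\overline\bs_k),\\
\widehat\bx_k&=&\overline\bx_k+\gamma(\by_k-\overline\bs_k),\\
\overline\bx_{k+1}&=&a\widehat\bx_k,\\
\overline\bs_{k+1}&=&f\overline\bs_k+\delta(\by_k-\overline\bs_k),
\end{array}\right.
\end{align}
started from zero. Denote its errors by $\widetilde\bxi_k=\bxi_k-(\overline\bx_k,\overline\bs_k)^\T$ and $\widetilde\bxi'_k=\bxi'_k-(\widehat\bx_k,\overline\bs_{k+1})^\T$. Since $\by_k-\overline\bs_k=C\widetilde\bxi_k+\bw_k$ and $F$ is stable, its power and distortion are
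\begin{align*}
P=|C^\T-e_2|^2_\Sigma,\qquad D=\Sigma'_{11}.
\end{align*}
We call the code \emph{matched} if $\gamma\neq0$ and $\delta=f-b$. In that case, let
\begin{align*}
\rho=\alpha^2/\gamma^2,\qquad \Theta=\diag(\alpha/\gamma,-1/\kappa),\qquad V=\Theta\Sigma'\Theta,\qquad V'=\Theta\Sigma\Theta.
\end{align*}
Matching makes the encoder optimal for its own decoder, as the next result shows.

\begin{proposition}\label{plq}
For a matched code, $V'=AVA+\rho e_1e_1^\T$, and for all $\xi\in\mathbb R^2$ and $t\in\mathbb R$,
\begin{align}\label{square}
(t-e_2^\T\xi)^2+|B\xi-Kt|^2_{V'}=|\xi|^2_V+N(t-C\xi)^2.
\end{align}
If the decoder in \eqref{code} is used with any encoder of finite power, then
\begin{align}\label{lq}
\E\left[\bu_k^2+\rho(\bx_k-\widehat\bx_k)^2+|\widetilde\bxi_{k+1}|_V^2-|\widetilde\bxi_k|_V^2\right]
=P+\rho D+N\,\E\left[\bu_k-(C-e_2^\T)\widetilde\bxi_k\right]^2.
\end{align}
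\end{proposition}

\begin{IEEEproof}
Matching means $\Theta K=C^\T$. Multiplying the Riccati equations by $\Theta$ gives the first claim, together with
\begin{align*}
K^\T V'K=N-1,\qquad K^\T V'B=NC-e_2^\T,\qquad V=BV'B+e_2e_2^\T-NC^\T C.
\end{align*}
These are the coefficients of \eqref{square}. For \eqref{lq}, take $\xi=\widetilde\bxi_k$ and $t=\bu_k+e_2^\T\widetilde\bxi_k$, so that $\widetilde\bxi'_k=B\xi-Kt-(K+\kappa e_2)\bw_k$. The two noises contribute $|K+\kappa e_2|^2_{V'}=P$ and $V_{11}=\rho D$.
\end{IEEEproof}

Differentiating \eqref{square} at $t=C\xi$ yields
\begin{align}\label{foc}
K^\T V'(B-KC)=C-e_2^\T,\qquad V=BV'(B-KC)-e_2(C-e_2^\T).
\end{align}

\begin{proposition}\label{pma}
Let $f=0$. For each $N>\max\{1,a^2\}$, the parameters
\begin{align*}
\beta=\frac1N,\qquad b=\frac gN,\qquad \alpha^2=\frac{(N-1)(N-a^2)(N-b^2)(N-a^2b^2)}{N(N+ab)^2}
\end{align*}
give a matched code with innovation variance $N$, whose power and distortion are \eqref{closed}. Its poles satisfy
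\begin{align}\label{poles}
p+q=\frac{(a+b)(1+ab)}{N+ab},\qquad pq=\frac{ab}N.
\end{align}
\end{proposition}

\begin{IEEEproof}
Comparing coefficients shows that \eqref{poles} solves \eqref{spec}. Each of $1,a,b,ab$ is less than $\sqrt N$, so both $\sqrt N(a+b)$ and $\sqrt N(1+ab)$ are less than $N+ab$. Hence $0\le p+q<1+pq<2$, and this is the stable factorization. By \eqref{ric}, $\delta=-g/N=-b$.

Put $\mu=a+b-p-q=(a+b)(N-1)/(N+ab)$. By \eqref{char}, the coefficient of $\bw_k$ in $C\widetilde\bxi_{k+1}$ is $-C(AK+ge_2)=-\mu$. Since $\bs_{k+1}=-g\bw_k$,
\begin{align}\label{moments}
C\Sigma C^\T=N-1,\qquad C\Sigma e_2=g\mu,\qquad \Sigma_{22}=g^2(N-1)/N.
\end{align}
This gives $P(N)$. From $\alpha e_1^\T=C-\beta e_2^\T$ we obtain $\alpha\gamma N=N-1-b\mu>0$, so the code is matched, and
\begin{align*}
\alpha^2D=\alpha^2(\Sigma_{11}-N\gamma^2)=\frac{(1+b^2)(N-1)-2b\mu-b^2\mu^2}{N}
=\frac{(N-1)(N-b^2)\left[N-b^2+b^2(N-a^2)\right]}{N(N+ab)^2}.
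\end{align*}
Dividing by $\alpha^2$ gives $D(N)$.
\end{IEEEproof}

\subsection{Optimality for Real Poles}

In this subsection we consider matched codes whose poles are real and satisfy
\begin{align}\label{real}
\max\{f,0\}<b<q\le p<a.
\end{align}
Setting $z=p$ in \eqref{spec} then shows that $ap<1$.

Let $\Sigma_{-1}=0$ and $\Sigma_\ell=\Ric(\Sigma_{\ell-1})$. Write $N_\ell$, $K_\ell=(\gamma_\ell,\delta_\ell)^\T$, and $F_\ell$ for the quantities at $X=\Sigma_\ell$; the index $\infty$ denotes limits. The matrix $\Sigma_\ell$ is the error covariance of an observer who knows the past outputs and all but the newest $\ell+1$ source samples. By \eqref{ric} and \eqref{diff}, we have the Chandrasekhar recursions
\begin{gather}
\Sigma_\ell-\Sigma_{\ell-1}=\zeta_\ell\zeta_\ell^\T,\qquad \zeta_0=e_1,\qquad \zeta_{\ell+1}=A\zeta'_\ell,\qquad K_\ell-K_{\ell-1}=c'_\ell\zeta'_\ell,\nonumber\\
\zeta'_\ell=\sqrt{N_{\ell-1}/N_\ell}\,(B-K_{\ell-1}C)\zeta_\ell=\sqrt{N_\ell/N_{\ell-1}}\,(B-K_\ell C)\zeta_\ell,\label{chand}
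\end{gather}
where $c_\ell=C\zeta_\ell$ and $c'_\ell=c_\ell/\sqrt{N_\ell N_{\ell-1}}$. Write $\zeta_\ell=(\theta_\ell,\eta_\ell)^\T$ and $\zeta'_\ell=(\theta'_\ell,\eta_{\ell+1})^\T$. These sequences are square summable.

\begin{proposition}\label{psign}
Under \eqref{real}, the numbers $c_\ell$, $\theta_\ell$, $\theta'_\ell$, $\gamma_\ell$, and $\eta_{\ell+1}$ are positive for $\ell\ge0$, and $\vartheta_\ell=\theta_\ell/c_\ell$ decreases to a limit larger than $\gamma$. The sequences $\omega_\ell$ and $\nu_{\ell+1}$ defined by
\begin{align}\label{weights}
V'\zeta'_\ell=W_\ell\zeta'_\ell,\qquad W_\ell=\diag(\omega_\ell,-\nu_{\ell+1}),
\end{align}
decrease strictly to positive limits.
\end{proposition}

\begin{IEEEproof}
The residues in \eqref{char} give
\begin{align}\label{res}
a\alpha\gamma=\frac{(a-p)(a-q)}{a-f}>0,\qquad (b-f)^2(a-f)=\kappa(p-f)(q-f).
\end{align}
It follows that
\begin{align*}
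\zeta_*=(\theta_*,\eta_*)^\T=\left(\frac{a\gamma}{a-p},\frac{b-f}{p-f}\right)^\T
\end{align*}
satisfies $C\zeta_*=1$, $F\zeta_*=p\zeta_*$, $\theta_*>\gamma$, and $0<\eta_*<1$. The row vector $\chi=\eta_*C-e_2^\T$ annihilates $\zeta_*$. Using $CFe_1=\alpha(p+q-f)$, we find
\begin{align*}
\chi F=q\chi,\qquad CF=pC+\frac{q-f}{\eta_*}\chi.
\end{align*}
Also $F\Sigma C^\T=AK+\kappa e_2$ by \eqref{ric}, so \eqref{char} and \eqref{res} give
\begin{align*}
q\,\chi\Sigma C^\T=\eta_*(a+b-p-q)+b-f-\kappa=\eta_*\frac{(a-q)(q-b)}{q-f}>0.
\end{align*}
Thus, in the coordinates $(C\xi,\chi\xi)$, the matrices $F$ and $\Sigma$ have nonnegative entries, $F$ has a positive diagonal, and $\zeta_0$ has positive entries. With $\Delta_\ell=\Sigma-\Sigma_{\ell-1}$, the identities \eqref{diff} read
\begin{align*}
\Delta_{\ell+1}=F\left(\Delta_\ell+\frac{\Delta_\ell C^\T C\Delta_\ell}{N_{\ell-1}}\right)F^\T,\qquad
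\zeta_{\ell+1}=\sqrt{\frac{N_{\ell-1}}{N_\ell}}\,F\left(I+\frac{\Delta_\ell C^\T C}{N_{\ell-1}}\right)\zeta_\ell.
\end{align*}
By induction, $\Delta_\ell$ has nonnegative entries and $\zeta_\ell$ has positive entries in these coordinates. That is, $c_\ell>0$ and $\eta_\ell/c_\ell<\eta_*$.

By \eqref{chand}, $\zeta_{\ell+1}$ and $\zeta_{\ell+2}$ are positive multiples of $F_\ell\zeta_\ell$ and $F_\ell\zeta_{\ell+1}$. Since $\det F_\ell>0$ and $\det[\zeta_0~\zeta_1]=\kappa\alpha/\sqrt{N_0}>0$, every $\det[\zeta_\ell~\zeta_{\ell+1}]$ is positive. Hence $\eta_\ell/c_\ell$ increases strictly from $0$. The point $\zeta_\ell/c_\ell$ therefore moves along the segment from $e_1/\alpha$ toward $\zeta_*$ without reaching it. Since $\beta>0$ and $N_\ell\gamma_\ell=\sum_{m\le\ell}\theta_mc_m$, the first sentence of the proposition follows.

Finally, $\Sigma_{12}=\sum_\ell\theta_\ell\eta_\ell>0$, so $V'_{12}<0$. Consequently
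\begin{align*}
\omega_\ell=V'_{11}+V'_{12}\eta_{\ell+1}/\theta'_\ell,\qquad \nu_{\ell+1}=-V'_{12}\theta'_\ell/\eta_{\ell+1}-V'_{22}
\end{align*}
decrease strictly. They exceed the values obtained by replacing $\zeta'_\ell$ with $\zeta'_*=A^{-1}\zeta_*$. Proposition~\ref{plq} and \eqref{foc} give
\begin{align*}
V'\zeta'_*=pABV'\zeta'_*+\rho(\theta_*/a)e_1-(1-\eta_*)e_2,
\end{align*}
so those values are $\rho/(1-ap)>0$ and $(1-\eta_*)/[\eta_*(1-fp)]>0$.
\end{IEEEproof}

Define positive numbers $\sigma_m,\tau_m$ by $W_m-W_{m+1}=\diag(\sigma_m,-\tau_m)$ and $W_\infty=\diag(\sigma_\infty,-\tau_\infty)$. A sum over $[\ell,\infty]$ includes the term with index $\infty$; other sums do not. Put
\begin{align*}
\psi_\ell=\sum_{m\in[\ell,\infty]}\sigma_m\gamma_m,\qquad
\Omega_\ell=\sum_{m\in[\ell,\infty]}\sigma_m\gamma_m(\vartheta_\ell-\gamma_m),\qquad
\lambda_\ell=N_\ell(\vartheta_\ell-\gamma_\ell)\psi_\ell.
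\end{align*}
By \eqref{chand}, $N_\ell(\vartheta_\ell-\gamma_\ell)=N_{\ell-1}(\vartheta_\ell-\gamma_{\ell-1})=\theta'_\ell/c'_\ell>0$. Therefore
\begin{align}
\pi_\ell&:=\lambda_\ell-\lambda_{\ell+1}=N_\ell(\Omega_\ell-\Omega_{\ell+1})
=N_\ell\left[\sigma_\ell\gamma_\ell(\vartheta_\ell-\gamma_\ell)+(\vartheta_\ell-\vartheta_{\ell+1})\psi_{\ell+1}\right]>0,\nonumber\\
\pi_\infty&:=\lambda_\infty=N\Omega_\infty>0.\label{pi}
\end{align}
The number $\lambda_\ell$ will be the price of information about a source sample of age $\ell$. The next proposition supplies one quadratic inequality for the channel and one for the source.

Let $\phi_\ell=e_1^\T V\zeta_\ell$ and $\phi'_\ell=\omega_\ell\theta'_\ell$. On square summable sequences indexed by $\ell\ge0$, let $S$ be the right shift. Let $M$ be lower triangular, with $M_{\ell\ell}=\sqrt{N_{\ell-1}/N_\ell}$ and $M_{\ell m}=-c'_\ell c_m$ for $m<\ell$. Let $H$ and $H'$ be symmetric, with $H_{\ell m}=\theta_\ell\phi_m$ and $H'_{\ell m}=\theta'_\ell\phi'_m$ for $\ell\le m$. Put
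\begin{align*}
\Lambda=\diag(\lambda_\ell)-H,\qquad \Lambda'=\diag(\lambda_\ell)-H'.
\end{align*}
These operators are bounded, and $H$ is Hilbert--Schmidt.

\begin{proposition}\label{pcert}
Assume \eqref{real}, and set $\nu_0=0$.
\begin{enumerate}
\item For all $s,t\in\mathbb R$, with $s=0$ if $\ell=0$,
\begin{align}\label{chq}
(t-s)^2+\nu_\ell s^2-\sum_{m\in[\ell,\infty]}\tau_m(fs-\delta_mt)^2\ge\Omega_\ell t^2,
\end{align}
with equality at $(s,t)=(\eta_\ell,c_\ell)$.
\item $\Lambda\succeq0$, $M\theta=\theta'$, and
\begin{align}\label{srcq}
M\Lambda M^\T=\diag(\pi_\ell)-\rho\,\theta'\theta'^{\T}+S^\T\Lambda S.
\end{align}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix $\ell$ and let $X_m=(W_m-V')(B-K_mC)\zeta_\ell$. The symmetric matrix $W_m-V'$ annihilates $\zeta'_m$, and hence also $K_m-K_{m-1}$. It follows that $X_\ell=0$, that $K_m^\T X_{m+1}=K_{m+1}^\T X_{m+1}$, and that
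\begin{align*}
(W_m-W_{m+1})(B-K_mC)\zeta_\ell=X_m-X_{m+1}.
\end{align*}
Summing over $m$ and using \eqref{foc}, we obtain
\begin{align}
\sum_{m\in[\ell,\infty]}\diag(\sigma_m,-\tau_m)(B-K_mC)\zeta_\ell&=V'(B-KC)\zeta_\ell,\label{sum1}\\
\sum_{m\in[\ell,\infty]}K_m^\T\diag(\sigma_m,-\tau_m)(B-K_mC)\zeta_\ell&=c_\ell-\eta_\ell.\label{sum2}
\end{align}

1) Consider the left side of \eqref{chq} at $(\eta_\ell,c_\ell)$. By \eqref{sum2}, half its derivative in $t$ is $\Omega_\ell c_\ell$. This settles $\ell=0$, since $\eta_0=0$. For $\ell\ge1$, \eqref{sum1} and \eqref{foc} show that half its derivative in $s$ is
\begin{align*}
\nu_\ell\eta_\ell+e_2^\T V\zeta_\ell=\nu_\ell\eta_\ell+e_2^\T V'\zeta'_{\ell-1}=0.
\end{align*}
The coefficient of $s^2$ is $1+\nu_\ell-f^2\nu_{\ell+1}>0$. By homogeneity, the minimum over $s$ is attained at $s=\eta_\ell t/c_\ell$ and equals $\Omega_\ell t^2$.

2) Direct multiplication, using \eqref{chand} and $N_\ell=1+\sum_{m\le\ell}c_m^2$, gives
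\begin{align*}
M\theta=\theta',\qquad Mc=c',\qquad M^{-1}=M^\T+cc'^{\T}.
\end{align*}
Since $\theta'_mc'_m=\gamma_m-\gamma_{m-1}$, summation by parts gives $\sum_{m>\ell}\phi'_mc'_m=\psi_\ell-\omega_\ell\gamma_\ell$. Together with the first row of \eqref{sum1}, this yields
\begin{align*}
(M^\T\phi')_\ell=\omega_\ell\theta_\ell-c_\ell\psi_\ell=\phi_\ell.
\end{align*}
The matrix $M$ maps $(c_m1_{m>\ell})_m$ to $(N_\ell c'_m1_{m>\ell})_m$, so $\sum_{m>\ell}\phi_mc_m=N_\ell(\psi_\ell-\omega_\ell\gamma_\ell)$. Hence
\begin{align*}
(H'c')_\ell&=\phi'_\ell\gamma_\ell+\theta'_\ell(\psi_\ell-\omega_\ell\gamma_\ell)=\lambda_\ell c'_\ell,\\
(Hc)_\ell&=N_\ell\left[\phi_\ell\gamma_\ell+\theta_\ell(\psi_\ell-\omega_\ell\gamma_\ell)\right]=\lambda_\ell c_\ell,
\end{align*}
that is, $\Lambda c=0$ and $\Lambda'c'=0$.

Next, $\phi_\ell>0$. Indeed, $\zeta_\ell$ is a nonzero nonnegative combination of $e_1$ and $\zeta_*$, while $V_{11}>0$ and $e_1^\T V\zeta_*=p\,e_1^\T V'\zeta'_*>0$. For finitely supported $x$, it follows that
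\begin{align*}
|x|^2_\Lambda=\sum_{\ell<m}\theta_\ell\phi_mc_\ell c_m\left(\frac{x_\ell}{c_\ell}-\frac{x_m}{c_m}\right)^2\ge0.
\end{align*}

Because $\Lambda c=0$, we have $M\Lambda M^\T=M\Lambda M^{-1}$. The matrices $M$, $M^{-1}$, and $\Lambda+\theta\phi^\T$ are lower triangular, so $M\Lambda M^{-1}$ agrees with $-\theta'\phi'^{\T}$ above the diagonal. Thus the symmetric matrices $M\Lambda M^\T$ and $\Lambda'$ agree off the diagonal. Both annihilate the positive vector $c'$, so they are equal. Finally, $V'=AVA+\rho e_1e_1^\T$ gives $\theta'_\ell\phi'_m=\rho\theta'_\ell\theta'_m+\theta_{\ell+1}\phi_{m+1}$, which identifies $\Lambda'$ with the right side of \eqref{srcq}.
\end{IEEEproof}

The two inequalities are linked by counting the transmitted information in two ways: by the time at which it is sent, and by the source sample that it describes.

\begin{observation}\label{age}
For any code of finite power, let $\G_{\ell,k}=\sigma(\bd^{k-\ell-1},\by^{k-1})$, which is $\sigma(\by^{k-1})$ for $k-1\le\ell\le\infty$. Let $i_{\ell,k}=i_k(\G_{\ell,k})$, and let $j_{\ell,k}=2I(\bd_{k-\ell};\by^k|\bd^{k-\ell-1})$ for $0\le\ell<k$. Then
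\begin{align*}
\sum_{k\le n}\sum_{\ell\in[0,\infty]}\pi_\ell i_{\ell,k}=\sum_{k\le n}\sum_{\ell<k}\pi_\ell j_{\ell,k}+\sum_{\ell<n}\lambda_{\ell+1}j_{\ell,n}.
\end{align*}
\end{observation}

\begin{IEEEproof}
Put $j_{-1,k}=0$. The chain rule in the outputs gives $2I(\bd_{k-m};\by_k|\G_{m,k})=j_{m,k}-j_{m-1,k-1}$ for $0\le m<k$. By the chain rule in the source, $i_{\ell,k}$ is the sum of these terms over $m\le\ell$. The left side is therefore $\sum_{k\le n}\sum_{m<k}\lambda_m(j_{m,k}-j_{m-1,k-1})$, which rearranges to the right side.
\end{IEEEproof}

\begin{theorem}\label{main}
Suppose that a matched Kalman code has real poles satisfying \eqref{real}. Then every code satisfies
\begin{align}\label{lagr}
\limsup_{n\to\infty}\frac1n\sum_{k\le n}\E\left[\bu_k^2+\rho(\bx_k-\widehat\bx_k)^2\right]\ge P+\rho D.
\end{align}
In particular, $D_{\min}(P)=D$.
\end{theorem}

\begin{IEEEproof}
We may assume that the left side is finite. Let $D_k=\mmse(\bx_k|\by^k)$.

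\emph{Step 1: the channel.} For $\ell\ge0$, define
\begin{align*}
\bt_{\ell,k}=\E[\bt_k|\G_{\ell-1,k}]-\E[\bt_k|\G_{\ell,k}],
\end{align*}
and define $\bs_{\ell,k}$ likewise. These increments are orthogonal for different $\ell$ and vanish for $\ell\ge k$. Their sums over $\ell\le m$ are the estimation errors given $\G_{m,k}$, and $\bs_{0,k}=0$. In particular,
\begin{align*}
\E\bu_k^2\ge\sum_\ell\E(\bt_{\ell,k}-\bs_{\ell,k})^2.
\end{align*}
The field $\G_{m+1,k+1}$ is generated by $\G_{m,k}$ and $\by_k$. Updating the estimate of the noise state linearly, with gain $\delta_m$, shows that for $m\in[0,\infty]$,
\begin{align}\label{update}
\sum_{\ell\le m+1}\E\bs_{\ell,k+1}^2\le\sum_{\ell\le m}\E(f\bs_{\ell,k}-\delta_m\bt_{\ell,k})^2+(\kappa+\delta_m)^2.
\end{align}
Let $U_k=\sum_\ell\nu_\ell\E\bs_{\ell,k}^2$. Multiply \eqref{update} by $\tau_m$, sum over $m$, and apply \eqref{chq}. This gives
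\begin{align*}
\E\bu_k^2+U_k-U_{k+1}\ge\sum_\ell\Omega_\ell\E\bt_{\ell,k}^2-\sum_{m\in[0,\infty]}\tau_m(\kappa+\delta_m)^2.
\end{align*}
If the increments are replaced by the numbers $(\eta_\ell,c_\ell)$, then \eqref{chq} is an equality, and so is \eqref{update}, which becomes the Riccati recursion for $(\Sigma_{m+1})_{22}$. As $P=\sum_\ell(c_\ell-\eta_\ell)^2$, the last sum above equals $\sum_\ell\Omega_\ell c_\ell^2-P$. By \eqref{pi}, \eqref{maxent}, and $x-1\ge\log x$,
\begin{align}
\E\bu_k^2+U_k-U_{k+1}&\ge P+\sum_{\ell\in[0,\infty]}\pi_\ell\left[\frac{1+\mmse(\bt_k|\G_{\ell,k})}{N_\ell}-1\right]\nonumber\\
&\ge P+\sum_{\ell\in[0,\infty]}\pi_\ell(i_{\ell,k}-\log N_\ell).\label{channel}
\end{align}

\emph{Step 2: the source.} Define finitely supported random sequences by
\begin{align*}
\ba'_0=0,\qquad \ba_k=\bd_ke_0+S\ba'_{k-1},\qquad \ba'_k=(M^\T)^{-1}\ba_k.
\end{align*}
By induction, $\theta'^{\T}\ba'_k=\theta^\T\ba_k=\bx_k$. The matrix $(M^\T)^{-1}$ is upper triangular with diagonal $\sqrt{N_\ell/N_{\ell-1}}$. Hence entry $\ell<k$ of $\ba'_k$ is $\sqrt{N_\ell}\,\bd_{k-\ell}$ plus a linear function of $\bd^{k-\ell-1}$, and the other entries vanish.

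Let $\widetilde\ba_k=\ba'_k-\E[\ba'_k|\by^k]$, and let $E_{\ell,k}$ be the variance of its entry $\ell$. Then $\mmse(\bd_{k-\ell}|\bd^{k-\ell-1},\by^k)\le E_{\ell,k}/N_\ell$, so the maximum entropy bound gives
\begin{align}\label{rd}
j_{\ell,k}\ge\log(N_\ell/E_{\ell,k})\ge1+\log N_\ell-E_{\ell,k}.
\end{align}
Put $L_k=\E|S\widetilde\ba_k|^2_\Lambda\ge0$. The error of $\ba_k$ given $\by^{k-1}$ is $\bd_ke_0+S\widetilde\ba_{k-1}$, and its error given $\by^k$ is $M^\T\widetilde\ba_k$. Further conditioning reduces the error covariance and $\Lambda\succeq0$, so \eqref{srcq} implies
\begin{align*}
\Lambda_{00}+L_{k-1}\ge\sum_\ell\pi_\ell E_{\ell,k}-\rho D_k+L_k.
\end{align*}
Here $\Lambda_{00}=\lambda_0-V_{11}=\lambda_0-\rho D$. Summing over $k$,
\begin{align}\label{source}
\rho\sum_{k\le n}D_k\ge n(\rho D-\lambda_0)+\sum_{k\le n}\sum_{\ell<k}\pi_\ell E_{\ell,k}+L_n,\qquad
L_n=\sum_{\ell<n}\lambda_{\ell+1}E_{\ell,n}-\E|S\widetilde\ba_n|^2_H.
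\end{align}

\emph{Step 3: combination.} Sum \eqref{channel} over $k\le n$, noting that $U_1=0\le U_{n+1}$. Add \eqref{source}, and apply Observation~\ref{age} and \eqref{rd}. All the terms $E_{\ell,k}$ cancel. Moreover,
\begin{align*}
\sum_{k\le n}\sum_{\ell<k}\pi_\ell(1+\log N_\ell)+\sum_{\ell<n}\lambda_{\ell+1}(1+\log N_\ell)=n\lambda_0+n\sum_{\ell\in[0,\infty]}\pi_\ell\log N_\ell+o(n).
\end{align*}
We are left with
\begin{align*}
\sum_{k\le n}(\E\bu_k^2+\rho D_k)\ge n(P+\rho D)-\E|S\widetilde\ba_n|_H^2+o(n).
\end{align*}

It remains to control the terminal term. Since $\sum_{k\le n}D_k=O(n)$, \eqref{source} shows that $L_n=O(n)$ and that $\sum_\ell\pi_\ell E_{\ell,n}$ is bounded along a subsequence. The operator $H$ is compact and every $\pi_\ell$ is positive. Hence, for each $\epsilon>0$, there is a constant $C_\epsilon$ with
\begin{align*}
\left|\E|S\widetilde\ba_n|_H^2\right|\le\epsilon\sum_\ell E_{\ell,n}+C_\epsilon\sum_\ell\pi_\ell E_{\ell,n}.
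\end{align*}
Taking $\epsilon=\pi_\infty/2$ in the formula for $L_n$ gives $\sum_\ell E_{\ell,n}=O(n)$ along the subsequence. Taking $\epsilon$ arbitrarily small then shows that the terminal term is $o(n)$ along it. This proves \eqref{lagr}.
\end{IEEEproof}

We now give explicit ranges in which the theorem applies. Let $P_*=0$ if $a\le1$. If $a>1$, let
\begin{align*}
P_*=(a^2-1)\left(\frac{a-g}{a-f}\right)^2,
\end{align*}
which by \eqref{cap} is the power at which $C_{\rm f}=\log a$.

\begin{corollary}\label{cma}
Let $f=0$, $N>\max\{1,a^2\}$, and $b=g/N$. If
\begin{align}\label{disc}
b<a,\qquad (a+b)(1+ab)\ge2\sqrt{ag}\,(1+ab/N),
\end{align}
then $D_{\min}(P(N))=D(N)$. If $a\ge4g$, this holds for every such $N$, and \eqref{closed} determines $D_{\min}(\overline P)$ for all $\overline P>P_*$.
\end{corollary}

\begin{IEEEproof}
By \eqref{poles}, the second condition says that the poles are real, and they are then positive. At either pole $z$, \eqref{spec} gives $(1-az)(z-a)(z-b)<0$. Hence $z$ lies strictly between $b$ and $\min\{a,1/a\}$. As $b<a$ and $ab<1$, \eqref{real} follows. If $a\ge4g$, then $a\ge2\sqrt{ag}$, which implies \eqref{disc}. Finally, $P(N)$ is continuous and tends to $P_*$ and to $\infty$ at the two ends of the range of $N$.
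\end{IEEEproof}

\begin{corollary}\label{carma}
Suppose that $a>1$, $af<1$, and $g(1-af)+f(a^2-1)>0$; the last two conditions always hold if $f=0$. Then there is $P_1>P_*$ such that a matched Kalman code attains $D_{\min}(\overline P)$ for every $\overline P\in(P_*,P_1)$. If $f=0$, the power and distortion are given by \eqref{closed}.
\end{corollary}

\begin{IEEEproof}
Use $\alpha\bx_k$ as the first state, so that $\alpha^2$ enters only as the process noise variance. The hypotheses give
\begin{align*}
\max\{f,0\}<b_0<1/a,\qquad b_0=f+\kappa\frac{1/a-f}{a-f}.
\end{align*}
No eigenvalue of $\widehat A$ is on the unit circle, so the stabilizing Riccati solution is smooth in $(\alpha^2,b)$ near $(0,b_0)$. At $\alpha=0$ we have $N=a^2$, and the poles are $1/a$ and $b$. Near this point, \eqref{char} shows that matching is equivalent to the second equation in \eqref{res}. That equation holds at $(0,b_0)$, where the derivative in $b$ of the difference of its sides is $(b_0-f)(a-f)\neq0$. The implicit function theorem gives a matched code for every small $\alpha>0$. Its poles are real, and the sign in \eqref{spec} places them in $(b,1/a)$. Thus \eqref{real} holds.

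At $\alpha=0$, the covariance is $(a^2-1)\xi\xi^\T$, where $\xi$ is the open-loop eigenvector for $a$ with $C\xi=1$. In the present coordinates, $\xi=(a-b_0,\kappa)^\T/(a-f)$. Hence $P\to P_*$ and $D\to\infty$ as $\alpha\to0$. Applying \eqref{lagr} for $\alpha'$ to the code with parameter $\alpha$ shows that the power at $\alpha$ exceeds the power at every sufficiently small $\alpha'$. The powers are therefore larger than $P_*$, and by continuity they cover an interval $(P_*,P_1)$. If $f=0$, matching gives $b=g/N$, and \eqref{spec} forces the value of $\alpha^2$ in Proposition~\ref{pma}.
\end{IEEEproof}

\subsection{The Threshold at High Power}

For MA noises with $0<a<4g$, the poles are complex when $N$ is large. A different argument, using three observers, finds the threshold in this regime.

\begin{theorem}\label{high}
Let $f=0$ and $a>g$. For all sufficiently large $N$, the code of Proposition~\ref{pma} satisfies \eqref{lagr}, and hence $D_{\min}(P(N))=D(N)$.
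\end{theorem}

\begin{IEEEproof}
The symbols introduced here are local to this proof. Let $\bz_k=b\bz_{k-1}+\alpha\bx_k$, started from zero, and $\bZ_k=(\bz_k,\bz_{k-1},\bz_{k-2})^\T$. Then
\begin{align*}
\bZ_k=\Phi\bZ_{k-1}+\alpha e_1\bd_k,\qquad \Phi=\begin{bmatrix}a+b&-ab&0\\1&0&0\\0&1&0\end{bmatrix}.
\end{align*}
Since $\bs_k=g(\bt_{k-1}-\by_{k-1})$, the Kalman code has $\bt_k=\bz_k$ up to a function of $\by^{k-1}$. We call its steady state the \emph{reference}.

Let $\Pi$ and $\Pi'$ be the reference error covariances of $\bZ_k$ given $\by^{k-1}$ and $\by^k$, and let $L=\Pi e_1/N=\Pi'e_1$ be the gain. The matrix $\Pi'$ is also the error covariance of $(\bw_k,\bw_{k-1},\bw_{k-2})$. Among the innovations up to time $k$, this vector is correlated only with the last three. These have variance $N$, and the covariances are bounded as $N\to\infty$, being coefficients of $(1-az)(1-bz)/[(1-pz)(1-qz)]$. Together with Proposition~\ref{pma}, this gives
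\begin{align}\label{asym}
\Pi'=I+O(1/N),\qquad L=e_1+O(1/N),\qquad \alpha^2\sim N,\qquad \rho/\alpha^2\sim N.
\end{align}
Now take any code with finite power and distortion. Let $\Pi_k$ and $\Pi'_k$ be its error covariances of $\bZ_k$ given $\by^{k-1}$ and $\by^k$, and let $D_k=\mmse(\bx_k|\by^k)$. Sums over $k$ run from $4$ to $n$, so that all the entropies below are finite.

\emph{Step 1: the channel.} Let $\bo_k=\bz_{k-1}+N^{-1/2}\bz_{k-2}$, and consider
\begin{align*}
\sigma(\by^{k-1})\subset\sigma(\bo_k,\by^{k-1})\subset\sigma(\bd^{k-1},\by^{k-1}).
\end{align*}
Let $T_2,T_1,T_0$ be the mean-square errors of $\bt_k$ given these fields, in this order. Those of $\bw_{k-1}$ are $M_2,M_1,0$.

In the reference, passing from the first field to the second changes the estimate of $\bt_k$ by $r_2$ times the change in the estimate of $-\bw_{k-1}$. The same is true from the second field to the third, with a factor $r_1$. Both factors have the form $a+b-ab\,z_{k-2}/z_{k-1}$, evaluated on the direction of the change. By \eqref{asym},
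\begin{align*}
r_1=a+b+agN^{-1/2},\qquad r_2=a+b+O(N^{-3/2}).
\end{align*}
Thus $r_1>r_2>g$ for large $N$. For an arbitrary code, we have $\bu_k=\bt_k+g\bw_{k-1}$. Applying $-2tw\le t^2/r+rw^2$ to each of the two increments gives
\begin{align*}
\E\bu_k^2\ge\left(1-\frac g{r_2}\right)T_2+\left(\frac g{r_2}-\frac g{r_1}\right)T_1+\frac g{r_1}T_0-g(r_2-g)M_2-g(r_1-r_2)M_1.
\end{align*}
Bound the $T_i$ by \eqref{maxent} at time $k$, and the $M_i$ by \eqref{stam} at time $k-1$. Replace each exponential by its tangent at the reference. Sum over $k$ and shift the index in the terms from time $k-1$; this costs at most a constant, since information is nonnegative. Then use
\begin{align*}
I(\bd^k;\by_k|\bo_{k+1},\by^{k-1})=I(\bd^k;\by_k|\by^{k-1})-I(\bo_{k+1};\by_k|\by^{k-1}).
\end{align*}
Every information term now has a positive weight, and we may reduce it by keeping only some of the source variables. Let $J_k(X|Y)$ denote $2I(X;\by_k|Y,\by^{k-1})$ minus its reference value. We obtain
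\begin{align}
\sum_k(\E\bu_k^2-P)\ge\sum_k\Big\{&\pi_0J_k(\bz_k|\bz_{k-1},\bz_{k-2})+\pi_1J_k(\bz_k|\bo_k)+\pi_2J_k(\bo_{k+1})\nonumber\\
&+\pi_3\left[J_k(\bz_k)+J_k(\bz_k,\bz_{k-1})+J_k(\bZ_k)\right]\Big\}-\text{const},\label{three}
\end{align}
where the constant does not depend on $n$. For the first term we used the independence of $\bd_k$ from the past. Every inequality used is an equality in the reference, which accounts for the value $P$. The weights are positive and satisfy
\begin{align*}
\pi_0\sim Ng/a,\qquad \pi_1=O(N^{1/2}),\qquad \pi_2=O(N^{-1/2}),\qquad 3\pi_3\sim N(1-g/a).
\end{align*}

\emph{Step 2: reduction to covariances.} For a list $X$ of linear functions of $\bZ_k$, let $R'_k(X)$ be the average relative entropy of the conditional law of $X-\E[X|\by^k]$ given $\by^k$, with respect to its Gaussian law in the reference. Define $R_k(X)$ in the same way with $\by^{k-1}$. Put $R_k(X|Y)=R_k(X,Y)-R_k(Y)\ge0$, and similarly for $R'_k$. Writing out the Gaussian densities gives
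\begin{align}\label{split}
J_k(X|Y)=\tr Q_{X|Y}(\Pi_k-\Pi)-\tr Q'_{X|Y}(\Pi'_k-\Pi')+2R'_k(X|Y)-2R_k(X|Y).
\end{align}
Here $Q_{X|Y}$ and $Q'_{X|Y}$ represent the squared norm of the standardized residual of $X$ given $Y$, under $\Pi$ and $\Pi'$, respectively.

Let $\varrho_k=R'_k(\bz_k,\bz_{k-1})$. As $\bd_k$ is Gaussian and independent of the past, $R_k(\bz_k|\bz_{k-1},\bz_{k-2})=0$ and $R_k(\bZ_k)=\varrho_{k-1}$. So every $R_k$ term is at most $\varrho_{k-1}$. The logarithmic Sobolev inequality of Section~II, applied to the addition of $\alpha\bd_k$, gives
\begin{align*}
R_k(\bz_k)\le\epsilon\varrho_{k-1},\qquad R_k(\bz_k|\bz_{k-1})\le\epsilon\varrho_{k-1},\qquad \epsilon=O(1/N).
\end{align*}
Hence the relative entropies contribute to the $k$th summand of \eqref{three} at least twice
\begin{align*}
\pi_3\left[R'_k(\bz_k)-R'_{k-1}(\bz_{k-1})+2\varrho_k-(1+2\epsilon)\varrho_{k-1}\right]-(\pi_1+\pi_2)\varrho_{k-1}.
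\end{align*}
For large $N$ we have $\pi_3(1-2\epsilon)>\pi_1+\pi_2$, so the sum of these terms is bounded below uniformly in $n$.

Next, $\Pi_{k+1}-\Pi=\Phi(\Pi'_k-\Pi')\Phi^\T$ and $\alpha\bx_k=\bz_k-b\bz_{k-1}$. Collecting the quadratic terms into one symmetric matrix $Q$, we arrive at
\begin{align}\label{quad}
\sum_k(\E\bu_k^2+\rho D_k-P-\rho D)\ge\sum_k\tr Q(\Pi'_k-\Pi')-\text{const}\cdot(1+\tr\Pi'_n).
\end{align}
We compute the limit of $Q/N$ from \eqref{asym}, writing $\bar\pi=(1-g/a)/3>0$. The distortion contributes $\diag(1,0,0)$, and the $\pi_0$ term contributes $-(g/a)\diag(1,0,0)$. The $\pi_3$ terms contribute $\bar\pi\diag(2,1,0)-\bar\pi\diag(3,2,1)$. The other terms involve bounded matrices and weights $o(N)$. Therefore $Q/N\to\bar\pi\diag(2,-1,-1)$.

\emph{Step 3: the quadratic term.} The matrix $\Psi=(I-Le_1^\T)\Phi$ is stable and tends to the shift $(x_1,x_2,x_3)\mapsto(0,x_1,x_2)$. The solution of $G=Q+\Psi^\T G\Psi$ thus satisfies
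\begin{align}\label{glim}
G/N\to-\bar\pi\diag(0,2,1).
\end{align}
We claim that $GL=0$. Perturb the reference at a single time, labeled $0$, so that the receiver observes $(e_1+\varepsilon h)^\T\bZ_0+\bw_0$, where $h\in\mathbb R^3$. At all other times it observes $\bz_k+\bw_k$. Use conditional means for decoding and for centering the inputs. The derivative of $\Pi'_k$ at $\varepsilon=0$ is
\begin{align*}
-\Psi^k(\Pi'hL^\T+Lh^\T\Pi')(\Psi^\T)^k,\qquad k\ge0.
\end{align*}
At each time, every gap in Step~1 and every relative entropy in \eqref{split} is a smooth nonnegative function of $\Pi'_{k-2}$ and the two latest observation vectors. It vanishes at the reference, so it is of second order in their deviations, which are $O(\varepsilon)$ and decay geometrically. The total change of $\sum_k(\E\bu_k^2+\rho D_k)$ is therefore
\begin{align*}
-2\varepsilon h^\T\Pi'GL+O(\varepsilon^2).
\end{align*}
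On the other hand, the same observations arise from \eqref{code} by adding $\varepsilon h^\T\widetilde\bZ_0$ to the encoding rule at time $0$ and $-b\varepsilon h^\T\widetilde\bZ_0$ at time $1$, where $\widetilde\bZ_0$ is the prediction error. By \eqref{lq}, this raises the total cost by $O(\varepsilon^2)$, and passing to conditional means can only lower it. Since $h$ and the sign of $\varepsilon$ are arbitrary, $GL=0$.

By \eqref{glim}, $G$ is negative definite on a plane complementary to $L$, so $G\preceq0$ for large $N$. Also $GL=0$ gives $Q=G-\Phi^\T G\Phi$ and $G(\Pi-\Pi')=NGLL^\T=0$. Hence
\begin{align*}
\sum_k\tr Q(\Pi'_k-\Pi')=\sum_k\tr G(\Pi'_k-\Pi_k)+\tr G(\Pi_4-\Pi_{n+1})\ge\tr G\Pi_4,
\end{align*}
because $\Pi'_k\preceq\Pi_k$. Finally, $\tr\Pi'_n\le\text{const}\cdot\sum_{j\le n}b^{n-j}D_j$. This sequence has bounded averages, so it is bounded along a subsequence. Dividing \eqref{quad} by $n$ along that subsequence proves \eqref{lagr}.
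\end{IEEEproof}

\begin{theorem}\label{flash}
Let $f=0$ and $0\le a<g$. For all sufficiently large $N$, a nonlinear code has power at most $P(N)$ and distortion strictly less than $D(N)$.
\end{theorem}

\begin{IEEEproof}
Choose $\xi=(x,s)^\T$ with $C\xi=N$ and $s=g(a-2g)$. By \eqref{moments} and $\mu=a+O(1/N)$,
\begin{align*}
|\xi|^2_{\Sigma^{-1}}=N+1+(s/g-a)^2+O(1/N)=N+1+4g^2+O(1/N).
\end{align*}
Also $\Theta(B-KC)\xi=(\alpha[1+O(1/N)],-1)^\T$, so \eqref{square} and \eqref{moments} give $|\xi|_V^2=(N-s)^2+N+O(1)$. Consequently
\begin{align*}
\left(\sqrt N|\xi|_{\Sigma^{-1}}+s\right)^2-|\xi|_V^2=4g(a-g)N+O(1)<0
\end{align*}
for large $N$. Fix such an $N$. There is then a number $\tau$, slightly below $-\sqrt N|\xi|_{\Sigma^{-1}}$, with
\begin{align}\label{tau}
\tau^2/N>|\xi|^2_{\Sigma^{-1}},\qquad (\tau-s)^2<|\xi|^2_V.
\end{align}

Modify one step of the code in steady state as follows, where $r$ is a large number. On the event $\mathcal E=\{|\widetilde\bxi_k-r\xi|\le1\}$, the encoder sends $\bu_k=r\tau-(\bs_k-\overline\bs_k)$. If $|\by_k-\overline\bs_k-r\tau|\le\sqrt r$, the decoder replaces its update $K(\by_k-\overline\bs_k)$ by $rB\xi$. Everything else is as in \eqref{code}. Let $\Delta_P$ and $\Delta_D$ be the resulting changes in expected input energy and squared error, summed over all times. By Proposition~\ref{plq}, $\Delta_P+\rho\Delta_D$ is the change in $\E[\bu_k^2+|\widetilde\bxi'_k|^2_{V'}]$ at the modified step.

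The event $\mathcal E$ has probability $\exp(-r^2|\xi|^2_{\Sigma^{-1}}/2+O(r))$. Given $\mathcal E$, the expected change is
\begin{align*}
r^2\left[(\tau-s)^2-|\xi|_V^2\right]+o(r^2).
\end{align*}
Outside $\mathcal E$, there is a change only if the $\mathcal N(0,N)$ innovation is within $\sqrt r$ of $r\tau$. By H\"older's inequality, this contributes at most $\exp(-r^2\tau^2/(2N)+o(r^2))$, which is negligible by \eqref{tau}. We may thus fix $r$ with $\Delta_P+\rho\Delta_D<0$.

Now apply this modification once every $m$ steps to the matched code with parameter $N'$. For large $m$ and $N'$ near $N$, stability keeps the second moments bounded. Just before each modification, the error is a Gaussian vector plus an independent term that tends to zero in mean square, uniformly in time, as $m\to\infty$. As also $N'\to N$, its law tends to $\mathcal N(0,\Sigma)$ in total variation, with convergence of second moments. The conditional changes in the two costs grow at most quadratically in this error. The power and distortion are therefore
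\begin{align*}
P(N')+\frac{\Delta_P+o(1)}m,\qquad D(N')+\frac{\Delta_D+o(1)}m.
\end{align*}

At a matched code, the cost $P+\rho D$ with $\rho$ fixed is stationary in the encoder gains by \eqref{lq}, and in the decoder gains by optimality of the Kalman filter. Thus $\mathrm dP/\mathrm dN+\rho\,\mathrm dD/\mathrm dN=0$. By \eqref{closed}, $\mathrm dP/\mathrm dN\ne0$ for large $N$. Take $0<\epsilon<-(\Delta_P+\rho\Delta_D)$, and choose $N'$ with $P(N')=P(N)-(\Delta_P+\epsilon)/m$. For large $m$, the power is less than $P(N)$, and the distortion is
\begin{align*}
D(N)+\frac{\Delta_P+\rho\Delta_D+\epsilon+o(1)}{\rho m}<D(N).
\end{align*}
This completes the proof.
\end{IEEEproof}

We close by comparing \eqref{closed} with the capacity bound \eqref{sep}. The Kalman code is a linear Gaussian feedback scheme of information rate $\frac12\log N$, so $N\le e^{2C_{\rm f}}$ by \cite{cover}. Hence
\begin{align*}
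D(N)>\frac1{N-a^2}\ge\frac1{e^{2C_{\rm f}}-a^2},
\end{align*}
and \eqref{sep} is strict wherever we have shown \eqref{closed} to be optimal. For $f=0$ and $a>g$, Theorem~\ref{high} and \eqref{cap} give, as $\overline P\to\infty$,
\begin{align*}
\frac1{D_{\min}(\overline P)}=\overline P+1-(a-g)^2+O(1/\overline P),\qquad e^{2C_{\rm f}}-a^2=\overline P+2g\sqrt{\overline P}+O(1).
\end{align*}
No zero-delay code can therefore use the term of order $\sqrt{\overline P}$ that feedback adds to $e^{2C_{\rm f}}$.

\begin{example}
Let $a=2$, $f=0$, and $g=1/2$. Then $P_*=27/16$, and Corollary~\ref{cma} gives $D_{\min}$ at every larger power. The choice $N=5$ yields $\overline P\approx2.585$ and $D_{\min}(\overline P)\approx1.008$, attained with $\alpha^2\approx0.732$ and $\beta=0.2$. At the same power, \eqref{sep} gives only about $0.811$.
\end{example}

\section{Conclusion}

We have restored the process noise in the Kalman filtering approach to feedback coding, for scalar plants and first-order noises. A matched second-order filter is optimal among all causal codes under the pole condition \eqref{real}. For MA noises, its optimality at high power changes at $|a|=|g|$.

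Several cases remain open. For MA noises with $|g|<|a|<4|g|$, we have not settled the bounded range of powers covered by neither \eqref{disc} nor Theorem~\ref{high}. At high power, the case $|a|=|g|$ is undecided, and for $|a|<|g|$ we have identified neither the best code nor the best linear code. Corollary~\ref{carma} excludes purely autoregressive noises. The count of information by age in Observation~\ref{age} does not depend on the order of the noise, and it may be useful for the higher-order plants and noises of \cite{fz}.

\end{document}
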